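# An Online Solver with Near-Optimal Sample Complexity for Finite-Horizon POMDPs with Continuous Actions and Unimodal Q-Values

Claude

*Autonomous unpublished manuscript*

**Abstract—** A robot with continuous controls must maximise, at every node of its belief tree, a function that it can only estimate. The solver GPS-ABT of Seiler, Kurniawati and Singh comes with a guarantee of convergence in probability, without a rate, when this function has a single maximum. This paper determines the cost of planning under a quantitative form of that assumption. The horizon $H$ is fixed, the action space is a convex body in $\mathbb R^d$, and the observations are finite or have a known likelihood with an integrable envelope. We give a solver that converges almost surely to the global optimum whenever the Q-value is continuous at every reachable belief. Suppose that it is also $\beta$-Hölder and unimodal along rays from its maximiser, with modulus proportional to $x^p$, $p\ge1$. Then the minimax number of simulations needed for an $\varepsilon$-optimal action is $\varepsilon^{-\mu_H}$ up to logarithmic factors, where $\mu_0=2$ and $\mu_{k+1}=\min\{p\mu_k,\ \mu_k+d/\beta\}$. The solver attains this rate without knowing $p$ or $\beta$. For $p=1$, which covers concave Q-values, the exponent is 2 and the bound is polynomial in $d$.

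## I. INTRODUCTION

A robot seldom knows its state exactly, and its controls are usually real numbers. The Partially Observable Markov Decision Process (POMDP) models both facts. The robot keeps a distribution over states, called a belief, and chooses actions by looking ahead through the beliefs that may follow.

Sampling has made this lookahead feasible in very large state spaces [2], [3], [4]. Continuous actions are harder to handle. At each belief $b$ the solver must maximise the Q-value $Q(b,\cdot)$, and each evaluation of that function is itself a planning problem.

Seiler, Kurniawati and Singh [1] placed a pattern search at each node of the belief tree. Their main result is that the resulting solver, GPS-ABT, converges in probability when $Q(b,\cdot)$ is a continuous unimodal function on which the pattern search converges. This leaves open how many simulations are needed, and whether unimodality saves any.

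This paper answers both questions with a solver called *Compass Cuts in a Multilevel Tree* (CC-MLT) and a lower bound for all solvers. The answer depends on a *modulus of unimodality* $m$. Informally, an action that is $x$ short of optimal improves at rate at least $m(x)$ when it is moved straight towards the best action. For $\beta$-Hölder Q-values on a $d$-dimensional action space, define

$$C_0(x)=x^{-2},\qquad C_{k+1}(x)=\min\big\{\,C_k(m(x)),\ \ x^{-d/\beta}\,C_k(x)\,\big\}. \tag{1}$$

The two terms are the two options at a node. The solver can follow the slope, which requires the values of the children to the finer accuracy $m(x)$. It can also keep the accuracy $x$ and try a net of $x^{-d/\beta}$ actions.

For a fixed horizon $H$ and the observation models of Section II-A, we prove the following.

- If $Q(b,\cdot)$ is continuous at every reachable belief, CC-MLT converges almost surely to the global optimum. Unimodality is not needed (Theorem 1).
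- If these functions are also Hölder and have a modulus with $m(2x)=O(m(x))$, then $C_H(\varepsilon)$ simulations are necessary and sufficient for accuracy $\varepsilon$, up to logarithmic factors (Theorem 4). CC-MLT is told neither $m$ nor $\beta$.
- If the modulus is linear, the cost is $\varepsilon^{-2}$ times logarithmic factors and a polynomial in $d$ (Corollary 1).

For $d>1$, unimodality along rays is stronger than having one local maximum. It is used only for the rates. All assumptions concern every reachable belief, and Section VI-C shows that assumptions along the optimal policy alone cannot suffice. The results count simulator calls. Their constants are large, and no experiments are reported.

Section II gives the model and earlier work. Sections III and IV describe the solver. Section V proves its convergence and bounds its cost, and Section VI proves the matching lower bound. Section VII concludes, and the Appendix analyses the action search.

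## II. RELATED WORK

### A. POMDP Background

We consider a POMDP with standard Borel state and observation spaces, initial belief $b_0$ and horizon $H\ge1$. The proof in [1] also fixes a planning horizon. Rewards are nonnegative and may depend on the step and the next state. Any discount is absorbed in them, and they are scaled so that the total along any sequence of steps is at most 1.

The action space $A$ is a compact convex subset of the Euclidean unit ball of $\mathbb R^d$ and contains a ball of radius $r_A>0$. The solver can test membership in $A$ and separate an outside point from $A$.

We identify a belief with the history that produces it, and call the length of that history its *depth*. After action $a$ and observation $o$, the belief $b$ becomes $b'=\tau(b,a,o)$. With $r$ the immediate reward,

$$Q(b,a)=E[\,r+V(b')\mid b,a\,],\qquad V(b)=\max_{a\in A}Q(b,a),$$

and $V=0$ at depth $H$. Both functions take values in $[0,1]$. **Except in Section VI-C, $Q(b,\cdot)$ is assumed continuous at every reachable belief.** The maximum is then a supremum over a countable dense set, so $V$ is measurable.

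The *gap* of $a$ at $b$ is $V(b)-Q(b,a)$. An online policy loses the expected sum of the gaps of its actions, so we study the decision at $b_0$.

A *call* is one draw from $b_0$ or one use of the generative model, which maps a state and an action to a random next state, observation and reward. We assume one of two observation models.

1. There are at most $G$ observations. No likelihood is needed.
2. The observation density $Z(s',a,o)$ can be evaluated, and a known envelope satisfies $Z(s',a,o)\le\bar Z(a,o)$ and $\int\bar Z(a,o)\,do\le G$.

In both cases beliefs can be sampled exactly by rejection. To draw from $\tau(b,a,o)$, draw a state from $b$ and simulate $a$. Accept the next state $s'$ if the observation equals $o$ (model 1), or with probability $Z(s',a,o)/\bar Z(a,o)$ (model 2).

Let $\chi(b)$ be the expected number of calls used to draw from $b$ and simulate one step, so $\chi(b_0)=2$. The acceptance probability is $p(o\mid b,a)/\bar Z(a,o)$, with $\bar Z=1$ in model 1. Averaging its reciprocal over $o$ gives

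$$E[\chi(b')\mid b,a]\le G\chi(b)+1\le2G\chi(b). \tag{2}$$

### B. Related Planners and Search Methods

The closest later guarantee is that of VOWSS, due to Lim, Tomlin and Sunberg [5]. It converges globally with continuous states, actions and observations, under local smoothness and observation density conditions. Like sparse sampling [4], it pays the full Monte Carlo width at every depth. Hoerger et al. [7] partition the action space adaptively, and Liang et al. [9] avoid the maximisation by sampling from a reference policy. The finite-sample analyses in [6], [8] treat continuous observations with finite action sets. For fully observed problems with continuous actions, polynomial rates are given in [10], [11]. We know of no earlier matching upper and lower bounds for multi-step planning under unimodality.

The case $H=1$ is a bandit problem. There the exponent $2+d/\beta$ for Hölder functions is classical (see [12]), and unimodal functions on an interval are treated in [13].

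Several of our tools come from earlier work. Lee and Valiant [14] obtained ellipsoid cuts for star-convex functions by differentiating local averages under translation and scaling, and our action search builds on that idea. Cutting methods for noisy convex functions appear in [15], [16], [17], the last using boundary integrals to estimate averaged gradients. Shallow cuts are classical [18]. Our value estimator is a multilevel Monte Carlo method [19], applied recursively as in [20], [21]. Shrinking the signal at each stage of a hard instance is an idea of Weisz, Amortila and Szepesvári [22].

## III. OVERVIEW OF CC-MLT

CC-MLT returns an action together with a lower bound on its Q-value. This bound is valid with high probability even when the solver's parameters do not suit the problem. The solver can therefore try many parameter settings and keep the largest bound.

A *schedule* $\Sigma$ consists of accuracies $1\ge\varepsilon_0\ge\dots\ge\varepsilon_H$ and net sizes $n_0,\dots,n_{H-1}\ge1$, all powers of two. Its *size* is

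$$|\Sigma|=\varepsilon_H^{-2}\prod_{h<H}n_h .$$

A further parameter $\lambda$ controls confidence and the length of the action search. The inputs are a budget of $N$ calls and a failure probability $\delta\in(0,1/2]$. Repeatedly doubling $N$ gives an anytime solver.

**Algorithm 1** CC-MLT$(b_0,N,\delta)$

1. Let $\lambda_0$ be the least power of two that is at least $20\ln(2dN/\delta)$.
2. For each schedule with all $1/\varepsilon_h,\,n_h\le N$, and each power of two $\lambda\in[\lambda_0,N\lambda_0]$, make $\lambda_0$ independent runs of VALUE$(b_0,\varepsilon_0)$.
3. Abandon any run that needs more than $\lfloor N/\lambda_0^{2H+3}\rfloor$ calls.
4. Among the pairs (action, bound) from finished runs, return a pair $(\hat a_N,\hat V_N)$ with the largest bound. If no run finishes, return any action and the bound 0.

Each of the $2H+2$ parameters takes at most $1+\log_2N\le\lambda_0$ values. There are thus at most $\lambda_0^{2H+3}$ runs, and the budget is respected.

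## IV. DETAILS OF CC-MLT

### A. Estimating the Value Function

Fix $z_1,z_2,\ldots\in A$, with each point as far as possible from its predecessors. For $\rho\le1$ and $n\ge(3/\rho)^d$, the first $n$ points form a $\rho$-net of $A$. Otherwise $n+1$ disjoint balls of radius $\rho/2$ would fit in a ball of radius $1+\rho/2$.

VALUE and MEAN call each other, always with fresh randomness. At depth $H$, VALUE returns the bound 0. At depth $h<H$, its argument $\alpha$ is a power of two in $[\varepsilon_h,1]$.

**Algorithm 2** VALUE$(b,\alpha)$

1. Set $\eta=\alpha\varepsilon_{h+1}/\varepsilon_h$.
2. Run COMPASS-CUTS on $Q(b,\cdot)$ with tolerance $t=3\eta$ for at most $24d^2\lambda$ rounds. Answer each of its queries $\nu$ by MEAN$(b,\nu,\eta)$.
3. Take $z_1,\dots,z_{n_h}$ as candidates. If the search returned a region, add $2\lambda$ independent uniform points from it.
4. Estimate each candidate by MEAN$(b,\nu,\eta)$, with $\nu$ the point mass at the candidate.
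5. Return the candidate $a$ with the largest estimate. Its bound $\ell$ is that estimate minus $3\eta$, clipped to $[0,1]$.

MEAN estimates $\int Q(b,a)\,\nu(da)$ for a probability law $\nu$ on $A$. It uses the following experiment. Draw an action from $\nu$ and a state from $b$, and simulate one step to get a reward $r$ and a child $b'$. Let $\ell_j$ be the bound returned by VALUE$(b',2^{-j})$, and put

$$Y_0=0,\qquad Y_j=\min\big\{Y_{j-1}+2^{1-j},\ \max(Y_{j-1},\ell_j)\big\}. \tag{3}$$

Set $W_0=r$, and $W_j=Y_j-Y_{j-1}$ for $j\ge1$. Then $0\le W_j\le2^{1-j}$ always. Generating $W_j$ requires only $\ell_1,\dots,\ell_j$.

**Algorithm 3** MEAN$(b,\nu,\eta)$, where $\eta=2^{-J}$

1. For $j=0,\dots,J$, average $2\lambda^24^{J-j}$ copies of $W_j$, each from its own independent experiment.
2. Return the sum of these averages.

### B. Compass Cuts

Compass search compares a centre with $2d$ neighbouring points. Here the centre is replaced by the cube $\square=[-1,1]^d$ and the neighbours by its $2d$ faces.

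Let $f$ be the function to be maximised. Write $E_\square$ for the uniform average over the cube and $E_{j\sigma}$ for the uniform average over the face $x_j=\sigma$, where $\sigma=\pm1$. For an affine function $w$, define

$$D_w(y)=\frac12\sum_{j,\sigma}(\sigma y_j-1)\,E_{j\sigma}[wf]+(d+1)E_\square[wf]-w(y)E_\square[f]. \tag{4}$$

This is affine in $y$. Appendix A shows that it is the rate at which the $w$-weighted average of $f$ grows as the cube contracts towards $y$. We use the $2d+1$ weights

$$\mathcal W=\{1,\ 1\pm x_1,\dots,1\pm x_d\}.$$

Each is nonnegative on the cube and has average 1 there.

Every average in (4) is a known constant times $\int f\,d\nu$ for an explicit probability law $\nu$. A *query* asks for one such integral. At most $(2d+1)^2\le9d^2$ queries give estimates $\hat D_w$ for all $w\in\mathcal W$.

**Algorithm 4** COMPASS-CUTS$(f,t)$

Set $\zeta=12d^{5/2}t$, and let the ellipsoid $\mathcal E$ be the unit ball. Repeat the following round.

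1. Choose affine coordinates in which $\mathcal E=\{|y|\le4d^2\}$.
2. If one of the axis points $\pm d\,\mathbf e_i$ is outside $A$, take a half-space that contains $A$ and has this point on its boundary. Go to step 5.
3. Now $\square\subseteq A$, since the cube lies in the convex hull of the axis points. Compute all $\hat D_w$. If they are all at least $-4\zeta$ on $\{|y|\le2d\}$, stop and return $\square$.
4. Choose $w\in\mathcal W$ and $|y_0|\le2d$ with $\hat D_w(y_0)<-4\zeta$. Give up if $\hat D_w$ is constant. Otherwise take the half-space $\{\hat D_w\ge\hat D_w(y_0)\}$.
5. (*Cut.*) Let $\mathbf u$ be the inward unit normal of the half-space, and write $z=y/(4d^2)$. Replace $\mathcal E$ by
$$\Big\{|z|^2+\tfrac1{3d}\big(\langle\mathbf u,z\rangle+\tfrac1{2d}\big)\big(\langle\mathbf u,z\rangle-1\big)\le1\Big\}. \tag{5}$$

## V. CONVERGENCE TO OPTIMAL SOLUTION

As in [1], the proofs go by induction from the leaves of the belief tree to its root. We first show that the returned bounds are valid, and then that they are close to $V$.

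### A. Almost Sure Convergence

At depth $h$, VALUE invokes MEAN at most $M_h=219d^4\lambda n_h$ times. Put $q=2^9d^4\lambda Ne^{-\lambda}$. Every run of Algorithm 1 has $\eta\ge1/N$, $\lambda^2\le e^{\lambda/2}$ and $e^{\lambda/2}\ge(2dN/\delta)^{10}$. Hence

$$J+1\le\lambda,\qquad(2M_h+1)e^{-\lambda}\le q,\qquad\lambda q\le\frac{\delta}{2N^3}\le\eta. \tag{6}$$

The lemmas below concern runs that are allowed to finish.

**Lemma 1:** With probability at least $1-2e^{-\lambda}$, MEAN$(b,\nu,\eta)$ is within $\eta$ of

$$\int Q(b,a)\,\nu(da)+E[Y_J-V(b')].$$

Moreover, $Y_J\in[0,1]$, and:

(i) if $\ell_j\le V(b')$ for all $j\le J$, then $Y_J\le V(b')$;

(ii) if $\ell_j\ge V(b')-2^{-j}$ for all $j\le J$, then $Y_J\ge V(b')-\eta$.

*Proof:* The expected output telescopes to $E[r+Y_J]$, which is the displayed quantity. The output is a sum of independent terms whose squared ranges add up to at most

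$$\sum_{j=0}^J\frac{4^{1-j}}{2\lambda^24^{J-j}}\le\frac{2\eta^2}{\lambda}.$$

Hoeffding's inequality gives the first claim.

By (3), $0\le Y_J\le\max(0,\ell_1,\dots,\ell_J)$. This gives the range of $Y_J$ and (i). For (ii), note that $Y_0\ge V(b')-1$. If $Y_{j-1}\ge V(b')-2^{1-j}$, then $Y_j\ge\min\{V(b'),\ell_j\}\ge V(b')-2^{-j}$. ∎

**Lemma 2:** The output of VALUE$(b,\alpha)$ satisfies $\ell\le Q(b,a)$ with probability at least $1-q$. Consequently, $\hat V_N\le Q(b_0,\hat a_N)$ with probability at least $1-\delta/(2N^2)$.

*Proof:* By induction, each bound at a child exceeds $V(b')$ with probability at most $q$. At depth $H$ this is trivial. Lemma 1(i) and (6) give $E[Y_J-V(b')]\le Jq\le\eta$. So, except with probability $2M_he^{-\lambda}\le q$, no estimate exceeds its target by more than $2\eta$. In that case $\ell\le Q(b,a)$.

If any run of Algorithm 1 can finish, there are at most $N$ runs. A union bound and (6) give the second claim. ∎

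**Lemma 3:** The expected number of calls made by VALUE$(b_0,\varepsilon_0)$ is at most $2(2^{11}Gd^4\lambda^4)^H|\Sigma|$.

*Proof:* Set $K_H=1$ and $K_h=8G\lambda^3M_h(\varepsilon_h/\varepsilon_{h+1})^2K_{h+1}$. We show that VALUE$(b,\alpha)$ at depth $h$ has expected cost at most $\chi(b)K_h\alpha^{-2}$.

By induction and (2), one copy of $W_j$ has expected cost at most

$$\chi(b)+2G\chi(b)K_{h+1}\sum_{i=1}^j4^i\le4G\,4^jK_{h+1}\chi(b).$$

Thus MEAN has expected cost at most $8G\lambda^3\eta^{-2}K_{h+1}\chi(b)$, whatever $\nu$ is. Multiplying by $M_h$ completes the induction. At the root, use $\chi(b_0)=2$ and $8\cdot219<2^{11}$. ∎

**Theorem 1:** In the model of Section II-A, with $Q(b,\cdot)$ continuous at every reachable belief and $\delta$ fixed, both $\hat V_N$ and $Q(b_0,\hat a_N)$ converge almost surely to $V(b_0)$ as $N\to\infty$.

*Proof:* Fix a power of two $\varepsilon\le1$. Consider $\varepsilon_h=16^{-h}\varepsilon$ and $n_h=\lambda=\lambda_0$. Algorithm 1 tries these parameters for all large $N$. We claim that, for each fixed $b$ and admissible $\alpha$, the probability that VALUE$(b,\alpha)$ returns $\ell<V(b)-\alpha$ tends to 0.

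This is trivial at depth $H$. At smaller depth, choose $z_i$ with gap at most $\alpha/2$. It is a candidate for all large $N$. Here $\eta=\alpha/16$ and $J$ are fixed. By induction and Lemma 1(ii), at each child $b'$ of $(b,z_i)$ the probability that $Y_J\ge V(b')-\eta$ tends to 1. Bounded convergence gives $E[Y_J-V(b')]\ge-2\eta$ for large $N$. By Lemma 1, with probability tending to 1 the estimate of $z_i$ is at least $Q(b,z_i)-3\eta$. Then $\ell\ge V(b)-\alpha/2-6\eta\ge V(b)-\alpha$, which proves the claim.

By Lemma 3, the expected cost of this run is polylogarithmic in $N$. For large $N$, each of its $\lambda_0$ copies therefore finishes with $\ell\ge V(b_0)-\varepsilon$ with probability at least $1/2$. Since $2^{-\lambda_0}\le\delta/(2N^2)$, Lemma 2 shows that

$$V(b_0)-\varepsilon\le\hat V_N\le Q(b_0,\hat a_N)\le V(b_0) \tag{7}$$

fails with probability at most $\delta/N^2$. Apply the Borel–Cantelli lemma for each $\varepsilon$. ∎

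### B. Rate of Convergence

Call $f:A\to[0,1]$ *$(L,\beta)$-Hölder* if $|f(a)-f(a')|\le L|a-a'|^\beta$ for all $a,a'$, where $L\ge1$ and $0<\beta\le1$. A *modulus* is a function $m$ on $[0,1]$ with $m(0)=0$ such that, for $x>0$, the ratio $m(x)/x$ is nondecreasing and lies in $(0,1]$. Put $\theta=1/(16d^3)$.

**Definition 1:** The function $f$ is *$m$-unimodal* if it has a maximiser $a^*$ such that, for every $a\in A$, $f$ is nondecreasing along the segment from $a$ to $a^*$ and

$$f\big(a+\theta(a^*-a)\big)-f(a)\ \ge\ \theta\,m\big(f(a^*)-f(a)\big). \tag{8}$$

Concave functions have modulus $m(x)=x$. More generally, every continuous function that increases strictly along these segments has a modulus. To obtain one, let $m(x)/x$ be the infimum, capped at 1, of the left side of (8) divided by $\theta(f(a^*)-f(a))$, over actions with gap at least $x$. This is positive by compactness.

For $d=1$, every continuous function with a single local maximum is of this kind. A small modulus allows nearly flat shoulders away from the peak. Our rates assume a common modulus across beliefs.

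The next lemma is proved in the Appendix.

**Lemma 4:** Let $f$ be $(L,\beta)$-Hölder and $m$-unimodal. Let $0<x\le1$ and $0<t\le2^{-11}d^{-7/2}m(x)$, and put $\rho=(t/L)^{1/\beta}$. If every query is answered within $t$, then COMPASS-CUTS returns a region after at most $24d^2\ln(2/(r_A\rho t))$ cuts. At least half of that region, by volume, has gap less than $x$.

Suppose that every $Q(b,\cdot)$ is $(L,\beta)$-Hölder. Call a schedule *adequate* if, at each depth $h<H$, one of the following conditions holds.

- **(Pattern)** $Q(b,\cdot)$ is $m$-unimodal at all reachable beliefs of depth $h$, and $\varepsilon_{h+1}\le2^{-13}d^{-7/2}m(\varepsilon_h/2)$.
- **(Net)** $n_h\ge3^d(2L/\varepsilon_h)^{d/\beta}$ and $\varepsilon_{h+1}\le\varepsilon_h/16$.

**Theorem 2:** In the model of Section II-A, let $Q(b,\cdot)$ be $(L,\beta)$-Hölder at every reachable belief. Let $\Sigma$ be any adequate schedule with $\varepsilon_0\le\varepsilon$. For an absolute constant $c$, (7) holds with probability at least $1-\delta$ whenever

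$$N\ge(c\,Gd^4\Lambda^9)^H\,|\Sigma|,\qquad\text{where }\Lambda=\frac1\beta\ln\frac{2dLN}{\delta r_A}. \tag{9}$$

*Proof:* Let $\lambda$ be the least power of two that is at least $20\Lambda$. Then $\lambda_0\le\lambda\le40\Lambda$. For large $c$, (9) ensures that Algorithm 1 tries $(\Sigma,\lambda)$. We show by induction that, with these parameters, VALUE$(b,\alpha)$ returns $\ell\ge V(b)-\alpha$ with probability at least $1-q$. This is trivial at depth $H$.

By the induction hypothesis, Lemmas 1 and 2, and (6),

$$-2\eta\le E[Y_J-V(b')]\le\eta$$

for every $\nu$. Given the past, each answer of MEAN is therefore within $t=3\eta$ of its target, except with probability $2e^{-\lambda}$. Suppose that all answers at $b$ are this accurate. Both conditions give $\eta\le\alpha/16$. So a candidate with gap at most $\alpha/2$ yields $\ell\ge V(b)-\alpha/2-6\eta\ge V(b)-\alpha$.

Under (Net), the points $z_1,\dots,z_{n_h}$ form an $(\varepsilon_h/2L)^{1/\beta}$-net, so one of them is such a candidate.

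Under (Pattern), the monotonicity of $m(x)/x$ gives

$$t\le3\cdot2^{-13}d^{-7/2}\,\frac{\alpha}{\varepsilon_h}\,m(\varepsilon_h/2)\le2^{-11}d^{-7/2}m(\alpha/2).$$

Lemma 4 applies with $x=\alpha/2$. Since $t\ge1/N$, we have $\ln(2/(r_A\rho t))\le2\Lambda<\lambda$, so the search returns within the allowed rounds. The $2\lambda$ random candidates all miss the good half of the region with probability at most $4^{-\lambda}$. In either case the total failure probability is at most $(2M_h+1)e^{-\lambda}\le q$, which completes the induction.

By Lemma 3, (9) and $6H+3\le9H$, each run's allowance is at least four times its expected cost when $c$ is large. By Markov's inequality and $q\le1/4$, each copy finishes with $\ell\ge V(b_0)-\varepsilon_0$ with probability at least $1/2$. All $\lambda_0$ copies fail with probability at most $\delta/2$. Lemma 2 supplies the rest of (7). ∎

**Corollary 1:** Let every $Q(b,\cdot)$ be $(L,\beta)$-Hölder and $m$-unimodal with $m(x)=\kappa x$, and let $\varepsilon\le1$. For an absolute constant $c'$, (7) holds with probability at least $1-\delta$ whenever

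$$N\ge(c'Gd^{11}\kappa^{-2}\Lambda^9)^H\,\varepsilon^{-2}.$$

*Proof:* Use (Pattern) and $n_h=1$ at every depth, with the largest permitted accuracies. Then $\varepsilon_0\ge\varepsilon/2$ and $\varepsilon_{h+1}\ge2^{-15}d^{-7/2}\kappa\varepsilon_h$. Substitute in (9). ∎

## VI. OPTIMALITY OF THE RATE

Fix $A,H,G,L,\beta$ and a modulus $m$. Consider all POMDPs of Section II-A in which $Q(b,\cdot)$ is $(L,\beta)$-Hölder and $m$-unimodal at every reachable belief. Let $N^*(\varepsilon)$ be the least budget with which some solver, on each of these problems, returns an action with gap at most $\varepsilon$ at $b_0$ with probability at least $3/4$. This solver may know all the fixed parameters and may call the model at any state.

### A. A Lower Bound

For $0<x\le1/4$, put $m^+(x)=\min\{x,\ \beta^{-1}m(x)\ln(1/x)\}$ and

$$I_0(x)=x^2,\qquad I_{k+1}(x)=I_k(m^+(x))+(3/r_A)^d\,x^{d/\beta}\,I_k(x). \tag{10}$$

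Both $m(x)/x$ and $x\ln(1/x)$ are nondecreasing on this range. Hence so are $m^+$ and every $I_k$.

**Theorem 3:** For $0<\varepsilon\le r_A/48$,

$$N^*(\varepsilon)\ge\frac1{6\,I_H(12\varepsilon/r_A)}.$$

This holds even for problems with one observation in which every $Q(b,\cdot)$ has exactly one local maximum.

*Proof:* *The problems.* Write $\kappa(v)=m(v)/v$. For $0<v\le1/4$ and $0\le u\le1$, let

$$\psi_v(u)=\min\{v\,u^{\kappa(v)},\ u^\beta\}.$$

Choose hidden points $\xi_0,\dots,\xi_{H-1}\in A$. Given actions $a_0,\dots,a_{H-1}$, define

$$v_0=12\varepsilon/r_A,\qquad u_h=|a_h-\xi_h|/3,\qquad v_{h+1}=v_h-\psi_{v_h}(u_h).$$

Since $u_h\le2/3$, we have $0<v_{h+1}\le v_h\le1/4$.

The state is the list of actions played so far, and there is a single observation. The last step leads to a terminal state with reward 1 with probability $1/2+v_H$, and otherwise to one with reward 0. All earlier rewards are 0.

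*Membership in the class.* Playing $\xi_h$ keeps $v_h$ unchanged, and no action increases it. At depth $h$, therefore,

$$Q(b,a)=\tfrac12+v_h-\psi_{v_h}(|a-\xi_h|/3).$$

The function $\psi_v$ is strictly increasing, so $\xi_h$ is the only local maximum. It is also concave and vanishes at 0. Thus $|\psi_v(u)-\psi_v(u')|\le\psi_v(|u-u'|)\le|u-u'|^\beta$, which is the Hölder condition.

Next,

$$\psi_v((1-\theta)u)\le(1-\theta)^{\kappa(v)}\psi_v(u)\le(1-\theta\kappa(v))\,\psi_v(u).$$

If $\kappa(v)\le\beta$, the first inequality holds for both terms of the minimum. If $\kappa(v)>\beta$, the minimum always equals its first term. The second inequality is Bernoulli's. As $\psi_v(u)\le v$, we have $\kappa(v)\psi_v(u)\ge m(\psi_v(u))$, and (8) follows.

*The information in one call.* Let the $\xi_h$ be independent and uniform on $A$, and fix the actions. If $u_h\ge v_h^{1/\beta}$, the minimum defining $\psi_{v_h}(u_h)$ equals its first term, and

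$$v_{h+1}=v_h\big(1-u_h^{\kappa(v_h)}\big)\le\min\{v_h,\ m(v_h)\ln(1/u_h)\}\le m^+(v_h).$$

Given $\xi_0,\dots,\xi_{h-1}$, the event $u_h<v_h^{1/\beta}$ has probability at most $(3/r_A)^dv_h^{d/\beta}$. On that event we still have $v_{h+1}\le v_h$. By (10) and monotonicity,

$$E[I_k(v_{h+1})\mid\xi_0,\dots,\xi_{h-1}]\le I_{k+1}(v_h).$$

Iterating gives $E[v_H^2]\le I_H(v_0)$ for every fixed action sequence.

*Comparison with pure noise.* Take a solver with budget $N$. Let $P_\xi$ be the law of its calls and output. Let $P_0$ be that law when the terminal reward is a fair coin. For $v\le1/4$, the Kullback–Leibler divergence of Bernoulli$(1/2)$ from Bernoulli$(1/2+v)$ is $-\frac12\ln(1-4v^2)\le3v^2$.

Only last-step calls distinguish the two laws, and under $P_0$ the calls do not depend on $\xi$. The chain rule therefore gives

$$E_\xi\,\mathrm{KL}(P_0\|P_\xi)\le3N\,I_H(v_0).$$

Since $\psi_{v_0}(u)\ge v_0u$, an output with gap at most $\varepsilon$ lies within $r_A/4$ of $\xi_0$. Under $P_0$ this has probability at most $1/4$ on average over $\xi$. If it has probability at least $3/4$ under every $P_\xi$, the average total variation distance is at least $1/2$. Pinsker's and Jensen's inequalities give $1/2\le\sqrt{3NI_H(v_0)/2}$, which is the claim. ∎

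### B. The Minimax Cost

**Theorem 4:** Fix $A,H,G,L,\beta$ and a modulus satisfying $m(2x)\le c_m\,m(x)$ for $x\le1/2$. There is a constant $k$, depending on these data, such that for all sufficiently small $\varepsilon$,

$$C_H(\varepsilon)\,\ln^{-k}(1/\varepsilon)\ \le\ N^*(\varepsilon)\ \le\ C_H(\varepsilon)\,\ln^{k}(1/\varepsilon),$$

where $C_H$ is given by (1). CC-MLT with $\delta=1/4$ attains the upper bound.

In particular, if $m(x)=\kappa x^p$ with $0<\kappa\le1\le p$, then $N^*(\varepsilon)$ equals $\varepsilon^{-\mu_H}$ up to logarithmic factors, where

$$\mu_0=2,\qquad\mu_{j+1}=\min\{p\mu_j,\ \mu_j+d/\beta\}. \tag{11}$$

*Proof:* Write $x\approx y$ if both $x/y$ and $y/x$ are bounded by a fixed power of $\ln(1/\varepsilon)$ as $\varepsilon\to0$. For $x\le y\le1$, the condition on $m$ gives

$$m(x)\le m(y)\le c_m(y/x)^{\log_2c_m}\,m(x).$$

So $x\approx y$ implies $m(x)\approx m(y)$. Also, $m(x)$ is bounded below by a constant times a power of $x$.

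For a set $P\subseteq\{0,\dots,H-1\}$, put $x_0=\varepsilon$. Put $x_{h+1}=m(x_h)$ if $h\in P$, and $x_{h+1}=x_h$ otherwise. Unrolling (1) gives

$$C_H(\varepsilon)=\min_PC^P,\qquad C^P=x_H^{-2}\prod_{h\notin P}x_h^{-d/\beta}.$$

Every $\ln(1/x_h)$ is $O(\ln(1/\varepsilon))$.

For the upper bound, use (Pattern) on $P$ and (Net) elsewhere, with the largest permitted accuracies and the smallest permitted net sizes. By induction $\varepsilon_h\approx x_h$, so $|\Sigma|\approx C^P$. Condition (9) then holds for some $N\approx C^P$. Minimise over $P$.

For the lower bound, unrolling (10) writes $I_H(12\varepsilon/r_A)$ as a sum of $2^H$ terms. The term for $P$ applies $m^+$ at the depths in $P$. Since $m(x)\le m^+(x)\le\beta^{-1}m(x)\ln(1/x)$, its successive arguments are $\approx x_h$, and the term is $\approx1/C^P$. Hence $I_H(12\varepsilon/r_A)\approx1/C_H(\varepsilon)$, and Theorem 3 applies.

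Substituting $m(x)=\kappa x^p$ in (1) gives (11). ∎

Table I lists the exponents for Lipschitz Q-values and two-dimensional actions.

| Modulus | $H=1$ | $H=2$ | $H=3$ | $H=4$ |
|---|---|---|---|---|
| $p=1$ | 2 | 2 | 2 | 2 |
| $p=3/2$ | 3 | 4.5 | 6.5 | 8.5 |
| $p\ge2$ | 4 | 6 | 8 | 10 |

TABLE I: The minimax exponent $\mu_H$ for $d=2$ and $\beta=1$.

The first term of (11) attains the minimum exactly when $(p-1)\mu_j\le d/\beta$. Since $\mu_j$ is nondecreasing, an optimal schedule uses pattern search at the deepest levels and nets at the others. Either group may be empty.

If $p\ge1+d/(2\beta)$, then $\mu_H=2+Hd/\beta$. By Theorem 2, nets achieve this exponent without any unimodality. A single maximum alone therefore does not improve the worst-case exponent.

### C. Beliefs Off the Optimal Policy

The introduction of [1] states its assumption only for beliefs reachable under the optimal policy, although its induction uses convergence at all sampled children. No solver can converge under the weaker assumption alone.

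Take $H=2$, $A=[0,1]$, and states and observations as in Theorem 3. Let the mean of the terminal reward be

$$\begin{cases}1-|a_1-\xi_1| & \text{if }a_0=\xi_0,\\ (1-|a_0-\xi_0|)\,\mathbf 1\{a_1=\xi_1\} & \text{otherwise.}\end{cases}$$

Then $Q(b_0,a)=1-|a-\xi_0|$, and after the optimal action the Q-value is $1-|a-\xi_1|$. Both are Lipschitz and concave, with a single maximum.

For uniform $(\xi_0,\xi_1)$, any solver almost surely sees only zero rewards, so its output is independent of $\xi_0$. At every budget its gap is at least $1/4$ with average probability at least $1/2$. By bounded convergence, the gap cannot tend to 0 in probability for every $\xi$.

## VII. SUMMARY

This paper has studied online planning at a fixed horizon, with a convex action space and with observations that are finite or have a known likelihood with an integrable envelope. CC-MLT converges almost surely to the global optimum when the Q-value is continuous at all reachable beliefs. When the Q-values are also Hölder and share a modulus of unimodality with $m(2x)=O(m(x))$, the recursion (1) gives the minimax number of simulations up to logarithmic factors, and CC-MLT attains it without tuning. The best powers of the logarithms and of $d$ remain open.

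## APPENDIX

Unless stated otherwise, coordinates are those of the current round of Algorithm 4. Definition 1 is invariant under affine changes of coordinates.

### A. The Compass Stencil

Let $f$ be continuous on $A\supseteq\square$, let $X$ be uniform on $\square$, and let $w$ be affine. For $y\in A$,

$$D_w(y)=\frac{d}{du}\Big|_{u=0+}E\big[w(X)\,f(X+u(y-X))\big]. \tag{12}$$

To see this, substitute $z=(1-u)x+uy$. The expectation becomes

$$2^{-d}(1-u)^{-d-1}\int_{(1-u)\square+uy}\big(w(z)-u\,w(y)\big)f(z)\,dz .$$

The face $x_j=\sigma$ has area $2^{d-1}$ and moves outwards at speed $\sigma y_j-1$. Differentiating the limits of integration, the prefactor and the integrand gives the three terms of (4). Only continuity of $f$ is used.

Now let $w\in\mathcal W$ and $|y|\le4d^2$. For each $j$, the two nonnegative masses $E_{j\sigma}[w]$ add up to 2. If each queried integral changes by at most $t$, then $D_w(y)$ changes by at most

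$$t\Big(\sum_j(|y_j|+1)+(d+1)+(1+4d^2)\Big)\le12d^{5/2}t=\zeta. \tag{13}$$

**Lemma 5:** Let $\omega\ge0$. If $D_w\ge-\omega$ on $\{|y|\le2d\}$ for all $w\in\mathcal W$, then $D_1\le5d\omega$ on $\{|y|\le4d^2\}$.

*Proof:* Write $D_w(y)=c_w+\langle g_w,y\rangle$. Both $c_w$ and $g_w$ are linear in $w$. From (4),

$$c_1=dE_\square[f]-\tfrac12\sum_{j,\sigma}E_{j\sigma}[f],\qquad(g_{x_i})_i=\tfrac12\sum_\sigma E_{i\sigma}[f]-E_\square[f].$$

Thus $c_1=-\sum_i(g_{x_i})_i$. The hypothesis says that $2d|g_w|\le c_w+\omega$ for $w\in\mathcal W$. Therefore

$$2c_1=\sum_i(g_{1-x_i}-g_{1+x_i})_i\le\sum_i\frac{c_{1-x_i}+c_{1+x_i}+2\omega}{2d}=c_1+\omega.$$

So $c_1\le\omega$, and then $|g_1|\le\omega/d$. On the larger ball, $D_1\le\omega+4d\omega\le5d\omega$. ∎

### B. The Ellipsoid Update

The half-space of a cut has a boundary point of norm at most $2d$. So every point of $\mathcal E$ in that half-space satisfies $-1/(2d)\le\langle\mathbf u,z\rangle\le1$, and hence lies in (5).

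Put $s=1/(3d)$. Completing the square in (5) shows that the squared ratio of the new volume to the old is at most $(1+s/(2d)+s^2/4)^d/(1+s)$. Its logarithm is at most

$$\frac s2+\frac s{12}-s+\frac{s^2}2\le-\frac s4 .$$

Each cut therefore multiplies the volume by at most $e^{-1/(24d)}$.

### C. Proof of Lemma 4

*A fixed set survives every cut.* In the original coordinates, define

$$f_0(y)=\min_{a\in A}\big(f(a)+|y-a|/\rho\big),\qquad A_0=a^*+\tfrac{\rho t}2(A-a^*)\subseteq A.$$

The function $f_0$ is $(1/\rho)$-Lipschitz and satisfies $f-t\le f_0\le f$ on $A$. For the lower bound, use the Hölder condition when $|y-a|\le\rho$, and $0\le f\le1$ otherwise. Every point of $A_0$ is within original distance $\rho t$ of $a^*$.

Initially $A_0\subseteq\mathcal E$. Suppose that this holds at the start of a round. A cut from step 2 preserves it, because its half-space contains $A$.

Otherwise, let $D^0_w$ denote (4) for $f_0$. Since $w\ge0$ on the cube and $f$ is nondecreasing towards $a^*$, (12) gives $D_w(a^*)\ge0$. For $y\in A_0$, (12) and the Lipschitz bound give $|D^0_w(y)-D^0_w(a^*)|\le t$. Applying (13) three times,

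$$\hat D_w(y)\ge D^0_w(y)-2\zeta\ge D^0_w(a^*)-2\zeta-t\ge D_w(a^*)-3\zeta-t\ge-4\zeta.$$

The function chosen in step 4 is thus larger on $A_0$ than at $y_0$. It is not constant, and its half-space contains $A_0$. By Appendix B, $A_0$ stays inside $\mathcal E$.

*The search stops.* The volume of $A_0$ is at least $(r_A\rho t/2)^d$ times that of the initial ball. By Appendix B, there are at most $24d^2\ln(2/(r_A\rho t))$ cuts.

At the stop, (13) gives $D_w\ge-5\zeta$ on $\{|y|\le2d\}$ for all $w\in\mathcal W$. Since $a^*\in\mathcal E$, Lemma 5 yields

$$D_1(a^*)\le25d\zeta=300d^{7/2}t. \tag{14}$$

*Half of the final cube is good.* Let $\phi_u(y)=y+u(a^*-y)$ and $U=\{y\in\square:\phi_\theta(y)\in\square\}$. The set $U$ contains every $y$ with $|y_j|\le1-\theta|a^*_j|$ for all $j$. Hence

$$\Pr(X\notin U)\le\theta\sum_j|a^*_j|\le4d^{5/2}\theta\le\tfrac14.$$

Put $\Phi(u)=E[\mathbf 1_U(X)f(\phi_u(X))]$, which is continuous on $[0,\theta]$. By convexity, $\phi_u(U)\subseteq\square$ on this interval. We also have $\phi_{u+v}=\phi_{v/(1-u)}\circ\phi_u$, and increments of $f$ towards $a^*$ are nonnegative. Changing variables and enlarging the domain from $\phi_u(U)$ to $\square$ gives, for small $v>0$,

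$$\Phi(u+v)-\Phi(u)\le(1-u)^{-d}\,E\big[f(\phi_{v/(1-u)}(X))-f(X)\big].$$

By (12), the upper right derivative of $\Phi$ is at most $(1-\theta)^{-d-1}D_1(a^*)\le\frac87D_1(a^*)$ throughout $[0,\theta)$. With (14),

$$E\big[\mathbf 1_U(X)\big(f(\phi_\theta(X))-f(X)\big)\big]=\Phi(\theta)-\Phi(0)\le343\,\theta d^{7/2}t\le\tfrac14\theta\,m(x).$$

By (8), the increment inside this expectation is at least $\theta m(x)$ wherever the gap is at least $x$. Markov's inequality shows that such points of $U$ fill at most a quarter of the cube. The points outside $U$ fill at most another quarter. ∎
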